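# The Limiting Distribution of Fixed Effects Estimators in Matched-Pair and Finely Stratified Experiments with Attrition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper derives the large-sample distribution of the estimator obtained by discarding incomplete pairs from a matched-pair experiment with attrition. Bai, Hsieh, Liu and Tabord-Meehan (2024) found its probability limit under Lipschitz conditions and left its distribution open. Without any smoothness, we prove consistency and asymptotic normality around an explicit random center, and we give a consistent variance estimator. Under their Lipschitz conditions, the bias depends on the number $p$ of continuous matching variables. It is negligible for $p\le3$, shifts the normal limit for $p=4$, and generally dominates the sampling error for $p\ge5$. For pairs that minimize squared Mahalanobis distance we find its exact limit. The bias can be removed when $p=4$, whereas for $p\ge5$ no design and estimator are root-$n$ consistent throughout the model. All of these results extend to fixed effects regressions with strata of any fixed size.

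## 1 Introduction

This paper studies inference in matched-pair experiments in which some outcomes are never observed. A common response to such attrition is to discard every pair with a missing outcome, which is what a regression with pair fixed effects does automatically. King et al. (2007) and Bruhn and McKenzie (2009) regard this as protection against attrition that depends on the matching variables. Glennerster and Takavarasha (2013) disagree and recommend strata of at least four units.

Bai, Hsieh, Liu and Tabord-Meehan (2024), henceforth BHLT, determined what the procedure estimates. Their Theorem 3.1 shows that, under Lipschitz conditions, the estimator converges in probability to a weighted average $\theta^{\rm drop}$ of conditional contrasts. It gives no rate. Their Remark 3.1 suggests that there may be an asymptotic bias and leaves the limiting distribution open. Our objective is to settle this question.

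We first remove the smoothness conditions from their theorem and strengthen its conclusion to a central limit theorem. The centering includes a term $B_n$ that is quadratic in the within-pair differences of the conditional means. We then determine the size of $B_n$ under their Lipschitz conditions. With $p\le3$ covariates it can be ignored. With $p\ge3$ bounded continuous covariates and pairs that minimize squared Mahalanobis distance, $n^{2/p}B_n$ converges to a constant, for which we give a formula. No smoothness of the covariate density is required. A bias correction and a lower bound then show that root-$n$ estimation of $\theta^{\rm drop}$ in this model is possible if and only if $p\le4$.

Next, we extend each result to strata of any fixed size. BHLT analyze pairs and finitely many large strata, so strata of size four are covered by neither of their theorems. Finally, we examine an example in which treatment has no effect and attrition is ignorable given the matching variables. With five or more covariates, the average rejection probability of the usual test tends to one, however the close pairs are chosen.

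Our paper is related to several literatures. Fukumoto (2022) and Heß and Schmidt (2026) study inference with attrition when pairs are sampled from a population of pairs. The bias studied here cannot arise in that framework, because match quality does not change with the sample size. Ferman, Siqueira and Possebom (2026) treat bounds under attrition in stratified designs. Without attrition, Bai, Romano and Shaikh (2022) derive the limit theory for matched pairs, and Cytrynbaum (2026a) obtains it for general strata with only second moments of the outcomes. Our central limit theorem follows their strategy of conditioning on the covariates. Our variance estimator adapts the pairs-of-pairs construction of Abadie and Imbens (2008) and Bai, Romano and Shaikh (2022).

Cytrynbaum (2026b) shows that imperfect pairing contributes an excess variance of order $n^{-2/p}$ under swap-stable pairings, and that no pairing does better even for linear outcome models. Lemma A.2 and Section 4 rest on the same geometry. Under attrition, however, the discrepancy enters the mean of the estimator and can change its first-order behavior. Dimension-dependent biases and their correction are familiar for nearest-neighbor estimators (Abadie and Imbens, 2006, 2011; Devroye et al., 2018). An optimal pairing has no comparable local description. We therefore obtain its bias by differentiating a limit theorem of Beardwood–Halton–Hammersley type with respect to the metric. Our lower bound adapts the classical construction for quadratic functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2009), in a pointwise form in the spirit of Ritov and Bickel (1990).

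Section 2 gives the setup and Section 3 the main results. Section 4 presents the example, and Section 5 draws practical conclusions. Proofs are in the Appendix.

## 2 Setup and Notation

Let $W_i=(Y_i(1),Y_i(0),R_i(1),R_i(0),X_i)$, $1\le i\le n$, be i.i.d. Here $X_i\in\mathbb R^p$ is the vector of matching variables, $Y_i(d)$ is a potential outcome, and $R_i(d)\in\{0,1\}$ indicates that the unit responds under treatment status $d$. With $D_i$ the assigned status, we observe $X_i$, $D_i$, $R_i=R_i(D_i)$ and $Y_i=Y_i(D_i)R_i$. Write $X^{(n)}=(X_1,\dots,X_n)$, and similarly for other variables. Define
$$r_d(x)=E[R_i(d)\mid X_i=x],\qquad m_d(x)=E[Y_i(d)R_i(d)\mid X_i=x],\qquad \eta=(r_1,r_0,m_1,m_0).$$
Let $\tau^{\rm obs}=m_1/r_1-m_0/r_0$ be the conditional contrast among respondents. Ratios with zero denominators are set to zero, and we often omit the argument $X_i$ inside expectations.

**Assumption 2.1.** $E|Y_i(d)|<\infty$ for $d\in\{0,1\}$, and $E[r_1r_0]>0$.

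The second condition is needed for $\theta^{\rm drop}$ to be defined. The next two assumptions are used only where stated. The first is Assumption 3.2 of BHLT.

**Assumption 2.2.** $\eta$ is Lipschitz.

**Assumption 2.3.** $X_i$ has bounded support and a Lebesgue density $f$.

Under Assumption 2.2 we extend $\eta$ to a Lipschitz function on $\mathbb R^p$. By Rademacher's theorem, its Jacobian $\nabla\eta$ exists almost everywhere.

Fix integers $1\le\ell<k$ and let $n=kJ$. Using $X^{(n)}$, the experimenter divides the sample into strata $\lambda_1,\dots,\lambda_J$ of size $k$. Matched pairs correspond to $k=2$ and $\ell=1$. Let $X_{j,1},\dots,X_{j,k}$ be the covariates in stratum $j$, with mean $\bar X_j$, and set
$$\delta_j=\max_{a,a'}\|X_{j,a}-X_{j,a'}\|,\qquad S_j=\frac1{k-1}\sum_{a=1}^k(X_{j,a}-\bar X_j)(X_{j,a}-\bar X_j)'.$$

**Assumption 2.4.** $W^{(n)}$ and $D^{(n)}$ are independent given $X^{(n)}$. Given $X^{(n)}$, a uniformly chosen set of $\ell$ units is treated in each stratum, independently across strata.

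**Assumption 2.5.** $J^{-1}\sum_j\min\{\delta_j,1\}\xrightarrow{P}0$.

This is weaker than the closeness condition of BHLT. For rates we need more. Call a collection of disjoint groups of size $k$ *$c$-stable* if no $k$ of its groups can be rearranged into $k$ new groups whose diameters are all less than $c$ times the smallest of the $k$ original diameters.

**Assumption 2.6.** For some $c\in(0,1]$, the strata are $c$-stable with probability tending to one.

Suppose the cost of a group of diameter $\delta$ lies between $c_1\delta^q$ and $c_2\delta^q$, where $c_1,c_2,q>0$. With $c=(c_1/c_2)^{1/q}$, such a rearrangement would make every new group cheaper than every old one. Assumption 2.6 therefore holds for both optimal and greedy matching on any power of Euclidean or Mahalanobis distance. It also holds, with $c=1$, for sorting on a scalar covariate. It implies Assumption 2.5 by Lemma A.2.

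Let $N_j$ be the number of respondents in stratum $j$, and define
$$\begin{pmatrix}U_j\\V_j\end{pmatrix}=\frac{k}{\ell(k-\ell)}\sum_{i,i'\in\lambda_j}\frac{D_i(1-D_{i'})R_iR_{i'}}{N_j}\begin{pmatrix}Y_i-Y_{i'}\\1\end{pmatrix}.\tag{1}$$
Then $0\le V_j\le1$. By the Frisch–Waugh–Lovell theorem, the regression of $Y_i$ on $D_i$ and strata fixed effects among respondents has treatment coefficient $\hat\theta^{\rm fe}_n=\bar U/\bar V$, where bars denote averages over strata. With $\hat G_j=U_j-\hat\theta_n^{\rm fe}V_j$, our variance estimator is
$$\hat\sigma_n^2=\frac1{\bar V^2}\Big(\frac kJ\sum_{j\le J}\hat G_j^2-\frac{2(k-1)}J\sum_{j\le J/2}\hat G_{2j-1}\hat G_{2j}\Big)\ge0.\tag{2}$$

## 3 Main Results

### 3.1 Matched-Pair Designs with Attrition

In this section $k=2$. Then $V_j$ indicates a complete pair, and $\hat\theta_n^{\rm fe}$ is the average treated-minus-control difference over complete pairs. Following BHLT, we denote it by $\hat\theta_n^{\rm drop}$, and write $\hat\theta_n$ for the difference in means over all respondents. The corresponding estimands are
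$$\theta^{\rm obs}=\frac{E[m_1]}{E[r_1]}-\frac{E[m_0]}{E[r_0]},\qquad\theta^{\rm drop}=\frac{E[r_1r_0\tau^{\rm obs}]}{\gamma},\qquad\gamma=E[r_1r_0].$$
For a function $\phi$, let $\Delta_j\phi=\phi(X_{j,1})-\phi(X_{j,2})$. Define
$$B_n=-\frac{\sum_j\big(\Delta_jm_1\,\Delta_jr_0-\Delta_jm_0\,\Delta_jr_1-\theta^{\rm drop}\Delta_jr_1\,\Delta_jr_0\big)}{\sum_j\big(r_1(X_{j,1})r_0(X_{j,2})+r_1(X_{j,2})r_0(X_{j,1})\big)}.\tag{3}$$
With $v_d(x)=\operatorname{Var}[Y_i(d)\mid R_i(d)=1,X_i=x]$, let
$$\sigma^2=\gamma^{-2}E\big[2r_1r_0(v_1+v_0)+r_1r_0(2-r_1r_0)(\tau^{\rm obs}-\theta^{\rm drop})^2\big].\tag{4}$$

**Theorem 3.1.** *Suppose Assumptions 2.1, 2.4 and 2.5 hold.*

*(a) $\hat\theta_n\xrightarrow{P}\theta^{\rm obs}$, $\hat\theta_n^{\rm drop}\xrightarrow{P}\theta^{\rm drop}$ and $B_n\xrightarrow{P}0$.*

*(b) If $E[Y_i(d)^2]<\infty$ for $d\in\{0,1\}$, then*
$$\sqrt n\,(\hat\theta_n^{\rm drop}-\theta^{\rm drop}-B_n)\xrightarrow{d}N(0,\sigma^2).$$

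*(c) If, in addition to the conditions of (b), the diameters of the unions $\lambda_{2j-1}\cup\lambda_{2j}$ satisfy Assumption 2.5, then $\hat\sigma_n^2\xrightarrow{P}\sigma^2$.*

Part (a) contains Theorem 3.1 of BHLT with its Lipschitz conditions deleted. The condition in (c) only concerns how the pairs are numbered. By the proof of Lemma A.2(b), it can always be arranged by optimally matching one representative from each pair.

It remains to determine the size of $B_n$. Let $A(x)$ be the symmetric part of the $p\times p$ matrix
$$\nabla m_1\nabla r_0'-\nabla m_0\nabla r_1'-\theta^{\rm drop}\nabla r_1\nabla r_0',\tag{5}$$
evaluated at $x$. For $p\ge3$, define
$$\beta_{k,p}=\lim_{n\to\infty}n^{2/p}\,E\Big[\min\frac1{pJ}\sum_j\operatorname{tr}S_j\Big],$$
where the minimum is over all stratifications of $n$ independent uniform points in $[0,1]^p$. Lemma A.3 shows that this limit exists and is positive and finite.

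**Theorem 3.2.** *Suppose Assumptions 2.1, 2.2, 2.4 and 2.6 hold.*

*(a) If $p\le3$ and $E\|X_i\|^4<\infty$, then $\sqrt n\,B_n\xrightarrow{P}0$.*

*(b) If $p\ge3$ and Assumption 2.3 holds, then*
$$B_n=-\frac1{\gamma J}\sum_j\operatorname{tr}\big(A(X_{j,1})S_j\big)+o_P(n^{-2/p})=O_P(n^{-2/p}).$$

*(c) In the setting of (b), suppose the strata minimize $\sum_j\operatorname{tr}(\hat\Omega_n^{-1}S_j)$, where $\hat\Omega_n$ is a symmetric matrix computed from $X^{(n)}$ that converges in probability to a positive definite $\Omega$. Then*
$$n^{2/p}B_n\xrightarrow{P}b=-\frac{\beta_{k,p}}{\gamma\det(\Omega)^{1/p}}\int\operatorname{tr}\big(A(x)\Omega\big)f(x)^{1-2/p}\,dx.\tag{6}$$

For pairs, the criterion in (c) is proportional to the total squared Mahalanobis distance. The two theorems give the limiting distribution under this design in every dimension.

**Corollary 3.1.** *Suppose Assumptions 2.1–2.4 hold, the outcomes have finite second moments, and the strata minimize the criterion in Theorem 3.2(c). Then*
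$$\begin{aligned}\sqrt n\,(\hat\theta_n^{\rm drop}-\theta^{\rm drop})&\xrightarrow{d}N(0,\sigma^2)&&\text{if }p\le3,\\ \sqrt n\,(\hat\theta_n^{\rm drop}-\theta^{\rm drop})&\xrightarrow{d}N(b,\sigma^2)&&\text{if }p=4,\\ n^{2/p}(\hat\theta_n^{\rm drop}-\theta^{\rm drop})&\xrightarrow{P}b&&\text{if }p\ge5.\end{aligned}$$

Section 4 gives a simple model with $b\neq0$.

The leading bias can be estimated under any design satisfying Assumption 2.6. Partition $\mathbb R^p$ into a grid of cubes of side $t_n$. Call a cube *usable* if, in each treatment arm, it contains at least $nt_n^{p+1}$ units and the empirical covariance matrix of their covariates has smallest eigenvalue at least $t_n^2/24$.

In each usable cube and each arm, regress $R_i$ and $Y_i$ on $(1,X_i)$, including attritors with $Y_i=0$. This gives a piecewise affine estimate $\hat\eta$. On usable cubes, define $\hat A$ by substituting $\hat\eta$ and $\hat\theta_n^{\rm drop}$ into the definition of $A$. Elsewhere set $\hat A=0$. Let
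$$\hat B_n=-\frac1{J\bar V}\sum_j\operatorname{tr}\big(\hat A(X_{j,1})S_j\big).$$

**Theorem 3.3.** *Under the conditions of Theorem 3.2(b), if $t_n\to0$ and $nt_n^{2p+4}\to\infty$, then $\hat B_n-B_n=o_P(n^{-2/p})$. In particular, if $p=4$ and the outcomes have finite second moments, then*
$$\sqrt n\,(\hat\theta_n^{\rm drop}-\hat B_n-\theta^{\rm drop})\xrightarrow{d}N(0,\sigma^2).$$

No such repair is possible in higher dimensions. We call attrition *ignorable* if $(Y_i(1),Y_i(0))$ and $(R_i(1),R_i(0))$ are independent given $X_i$.

**Theorem 3.4.** *Let $p\ge5$ and $a>4/(p+4)$. Fix any sequence of rules that assign treatment using only $X^{(n)}$ and independent randomization, and any sequence of estimators $T_n$. There is a distribution satisfying Assumptions 2.1–2.3, with uniform covariates, binary outcomes, ignorable attrition and $r_1,r_0\ge1/4$, under which $n^a(T_n-\theta^{\rm drop})$ is not bounded in probability.*

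The distribution in Theorem 3.4 does not vary with $n$. Since $4/(p+4)<1/2$ for $p\ge5$, we obtain the following summary.

**Corollary 3.2.** *There exist a design and an estimator that are root-$n$ consistent for $\theta^{\rm drop}$ at every distribution satisfying Assumptions 2.1–2.3 with square-integrable outcomes if and only if $p\le4$.*

**Remark 3.1.** The numerator of (3) is zero if $r_1$ and $r_0$ are constant. It is also zero if $r_1=cr_0$ for a constant $c$ and $\tau^{\rm obs}$ is constant, because then $m_1=c(m_0+\theta^{\rm drop}r_0)$. In these cases Theorem 3.1 justifies inference in every dimension, without smoothness. ∎

**Remark 3.2.** Omitting the second sum in (2) gives the variance estimator clustered by pair, without a degrees-of-freedom adjustment. The proof of Theorem 3.1 shows that it converges to $\sigma^2+\gamma^{-2}E[(r_1r_0)^2(\tau^{\rm obs}-\theta^{\rm drop})^2]$. If $\sigma>0$ and $\sqrt nB_n\xrightarrow{P}0$, the paired $t$-test on complete pairs is therefore asymptotically valid for $\theta^{\rm drop}$, though typically conservative. ∎

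**Remark 3.3.** We prove the deterministic limit (6) only for the squared-distance criterion. For greedy matching, or optimal matching on unsquared distances, Theorems 3.2(b) and 3.3 describe and estimate the bias through the observed matrices $S_j$. Theorem 3.4 does not rule out root-$n$ inference for $p\ge5$ under stronger smoothness conditions. ∎

### 3.2 Finely Stratified Designs with Attrition

We now allow any fixed $k$ and $\ell$. Define
$$\kappa(r_1,r_0)=k\int_0^1t\,(1-r_1+tr_1)^{\ell-1}(1-r_0+tr_0)^{k-\ell-1}\,dt\ \ge1,$$
$$\gamma=E[\kappa(r_1,r_0)r_1r_0],\qquad\theta^{\rm fe}=\gamma^{-1}E[\kappa(r_1,r_0)r_1r_0\,\tau^{\rm obs}].$$
Let $h$ be the polynomial
$$h(r_1,r_0,m_1,m_0)=\kappa(r_1,r_0)\,(m_1r_0-m_0r_1-\theta^{\rm fe}r_1r_0),$$
and put $g(x)=h(\eta(x))$ and $G_j=U_j-\theta^{\rm fe}V_j$. Note that $E[g]=0$. Let $G^\circ$ be the value of $G_j$ in a perfectly matched stratum, obtained by drawing one covariate value and then $k$ conditionally independent units with that value. Set
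$$B_n=\frac{\sum_jE[G_j\mid X^{(n)}]-k^{-1}\sum_ig(X_i)}{\sum_jE[V_j\mid X^{(n)}]},\qquad\sigma^2=\frac{kE[(G^\circ)^2]-(k-1)E[g^2]}{\gamma^2},$$
$$A(x)=\tfrac12\nabla\eta(x)'\,\nabla^2h(\eta(x))\,\nabla\eta(x).$$
For $k=2$ we have $\kappa=1$, and these definitions agree with (3)–(5).

**Theorem 3.5.** *With these definitions, Theorems 3.1–3.4 and their corollaries hold for all $1\le\ell<k$, with $\hat\theta_n^{\rm fe}$ and $\theta^{\rm fe}$ in place of $\hat\theta_n^{\rm drop}$ and $\theta^{\rm drop}$. The only change is that, for $k>2$, Theorem 3.2(a) assumes $E\|X_i\|^6<\infty$.*

Under ignorable attrition, $\theta^{\rm fe}$ is thus a convex weighted average of conditional average treatment effects, with weights that depend on the stratum size. With two treated and two control units, the weights are proportional to $r_1r_0(6-2r_1-2r_0+r_1r_0)$.

As $k\to\infty$ with $\ell/k\to\nu\in(0,1)$, the substitution $t=1-s/k$ shows that $\kappa r_1r_0\to r_1r_0/(\nu r_1+(1-\nu)r_0)$. This is the weight in Theorem 3.2 of BHLT for large strata, so $\theta^{\rm fe}$ interpolates between their two estimands.

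## 4 An Analytical Illustration

We now examine a setting favorable to dropping pairs. Let $X_i$ be uniform on $[-1/2,1/2]^p$ and let $\varepsilon_i$ be an independent standard normal variable. For $u\in\mathcal U=\{u:\|u\|_1<1/2\}$, suppose
$$Y_i(1)=Y_i(0)=u'X_i+\varepsilon_i,\qquad R_i(1)=1,\qquad P\{R_i(0)=1\mid X_i,\varepsilon_i\}=\tfrac12+u'X_i.$$
Treatment has no effect on outcomes, and attrition is ignorable. Here $\theta^{\rm obs}=-\|u\|^2/6$, whereas $\theta^{\rm fe}=0$, so fixed effects do restore consistency.

Let $\pi_n(u)$ be the rejection probability of the two-sided 5% $t$-test of $\theta^{\rm fe}=0$, based on $\hat\theta_n^{\rm fe}$ and any consistent estimator of $\sigma^2$. Because $g=0$ in this model, the variance estimator clustered by stratum is one such estimator.

**Theorem 4.1.** *Fix any design, not depending on $u$, that satisfies Assumptions 2.4 and 2.5.*

*(a) If $p\ge4$, then $\limsup_n\pi_n(u)>0.05$ for every $u\in\mathcal U$ outside a proper linear subspace of $\mathbb R^p$.*

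*(b) If $p\ge5$, the average of $\pi_n(u)$ over $\mathcal U$ tends to one.*

*(c) If $p\ge3$ and the strata minimize $\sum_j\operatorname{tr}S_j$, then $b=-2\beta_{2,p}\|u\|^2$ for pairs, and $b\le-2\beta_{2,p}\|u\|^2$ for every even $k$ and every $\ell$.*

Parts (a) and (b) show that the failure cannot be avoided by a better matching algorithm. Part (c) shows that, in this model, optimal strata of size four have an asymptotic bias at least as large as optimal pairs.

## 5 Recommendations for Empirical Practice

The choice between $\theta^{\rm obs}$ and a fixed effects estimand is a question of interpretation, on which we refer to BHLT. For researchers who choose the latter, the number of continuous matching variables matters. With at most three and a standard matching algorithm, the interval $\hat\theta_n^{\rm fe}\pm1.96\,\hat\sigma_n/\sqrt n$ has asymptotically correct coverage under our conditions, provided $\sigma>0$. With four, it should be recentered by $\hat B_n$. That guarantee is asymptotic, and we have not assessed the correction in finite samples.

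With five or more, root-$n$ inference needs further assumptions, such as those in Remark 3.1. Experimenters who expect covariate-dependent attrition and plan to use fixed effects therefore have a reason to match on a few variables or on a prespecified index. Enlarging the strata from two units to four does not serve the same purpose.

## References

Abadie, A. and G. W. Imbens (2006): "Large sample properties of matching estimators for average treatment effects," *Econometrica*, 74, 235–267.

Abadie, A. and G. W. Imbens (2008): "Estimation of the conditional variance in paired experiments," *Annales d'Économie et de Statistique*, 91/92, 175–187.

Abadie, A. and G. W. Imbens (2011): "Bias-corrected matching estimators for average treatment effects," *Journal of Business & Economic Statistics*, 29, 1–11.

Bai, Y., M. H. Hsieh, J. Liu and M. Tabord-Meehan (2024): "Revisiting the analysis of matched-pair and stratified experiments in the presence of attrition," *Journal of Applied Econometrics*, 39, 256–268. arXiv:2209.11840.

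Bai, Y., J. P. Romano and A. M. Shaikh (2022): "Inference in experiments with matched pairs," *Journal of the American Statistical Association*, 117, 1726–1737.

Beardwood, J., J. H. Halton and J. M. Hammersley (1959): "The shortest path through many points," *Proceedings of the Cambridge Philosophical Society*, 55, 299–327.

Bickel, P. J. and Y. Ritov (1988): "Estimating integrated squared density derivatives: sharp best order of convergence estimates," *Sankhyā A*, 50, 381–393.

Birgé, L. and P. Massart (1995): "Estimation of integral functionals of a density," *Annals of Statistics*, 23, 11–29.

Bruhn, M. and D. McKenzie (2009): "In pursuit of balance: randomization in practice in development field experiments," *American Economic Journal: Applied Economics*, 1, 200–232.

Cytrynbaum, M. (2026a): "Fine stratification of survey experiments," arXiv:2111.08157, version of September 2026.

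Cytrynbaum, M. (2026b): "The limits of experimental design: covariate balance beyond low dimension," arXiv:2608.18057.

Devroye, L., L. Györfi, G. Lugosi and H. Walk (2018): "A nearest neighbor estimate of the residual variance," *Electronic Journal of Statistics*, 12, 1752–1778.

Ferman, B., D. Siqueira and V. Possebom (2026): "Partial identification under stratified randomization," arXiv:2601.12566.

Fukumoto, K. (2022): "Nonignorable attrition in pairwise randomized experiments," *Political Analysis*, 30, 132–141.

Glennerster, R. and K. Takavarasha (2013): *Running Randomized Evaluations: A Practical Guide*, Princeton University Press.

Heß, S. and P. W. Schmidt (2026): "Don't drop the singletons: efficient inference for pairwise experiments with independent attrition," arXiv:2608.18973.

King, G., et al. (2007): "A 'politically robust' experimental design for public policy evaluation, with application to the Mexican universal health insurance program," *Journal of Policy Analysis and Management*, 26, 479–506.

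Ritov, Y. and P. J. Bickel (1990): "Achieving information bounds in non and semiparametric models," *Annals of Statistics*, 18, 925–938.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009): "Semiparametric minimax rates," *Electronic Journal of Statistics*, 3, 1305–1321.

Yukich, J. E. (1998): *Probability Theory of Classical Euclidean Optimization Problems*, Lecture Notes in Mathematics 1675, Springer.

## A Appendix

We give every proof for general $k$ and $\ell$, which also proves Theorem 3.5. We write $E_X$ for expectation given $X^{(n)}$ and put $\alpha=1-2/p$. Constants $C$ do not depend on $n$. The three auxiliary lemmas are in Appendix A.6.

### A.1 Proof of Theorem 3.1

We begin with the conditional moments. For distinct $i,i'\in\lambda_j$ with $R_i=R_{i'}=1$,
$$\frac1{N_j}=\int_0^1t\prod_{i''\in\lambda_j\setminus\{i,i'\}}(1-R_{i''}+tR_{i''})\,dt.$$
Substitute this into (1) and use $R_iY_i=Y_i$. For each assignment, $G_j$ is then a linear combination of products with at most one factor, $R_i$ or $Y_i$, from each unit, and at most one outcome factor in total. Given $(X^{(n)},D^{(n)})$, units are independent and $(R_i,Y_i)$ has mean $(r_{D_i}(X_i),m_{D_i}(X_i))$. Averaging over assignments gives
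$$E_X[G_j]=H\big(\eta(X_{j,1}),\dots,\eta(X_{j,k})\big).\tag{7}$$
Here $H$ is a polynomial that is symmetric in its $k$ vector arguments, affine in each of them, and jointly affine in all the $m$-coordinates. Moreover $H(z,\dots,z)=h(z)$. Likewise, $E_X[V_j]$ is a polynomial with diagonal value $\kappa r_1r_0$. Define
$$\zeta_j=E_X[G_j]-\frac1k\sum_{i\in\lambda_j}g(X_i),\qquad\gamma_n=E_X[\bar V],$$
so that $B_n=\bar\zeta/\gamma_n$. For pairs, this gives (3) by the identity $a_1b_2+a_2b_1-a_1b_1-a_2b_2=-(a_1-a_2)(b_1-b_2)$.

*Part (a).* We have $|G_j|\le C\sum_{i\in\lambda_j}(1+|Y_i(1)|+|Y_i(0)|)$. Lemma A.1 shows that $\gamma_n$ and $\bar V$ converge in probability to $\gamma>0$, and that $E_X[\bar G]$ and $\bar G$ converge to $E[g]=0$. Hence $\hat\theta_n^{\rm fe}-\theta^{\rm fe}=\bar G/\bar V\xrightarrow{P}0$ and $B_n\xrightarrow{P}0$. For $\hat\theta_n$, apply the same lemma to the stratum totals of $D_iY_i$, $D_iR_i$, $(1-D_i)Y_i$ and $(1-D_i)R_i$.

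*Part (b).* Put $\tilde G_j=G_j-E_X[G_j]$. With probability tending to one,
$$\bar V\sqrt n\,(\hat\theta_n^{\rm fe}-\theta^{\rm fe}-B_n)=\sqrt{\frac kJ}\sum_j\tilde G_j+\frac1{\sqrt n}\sum_ig(X_i)-B_n\sqrt n\,(\bar V-\gamma_n).\tag{8}$$
The last term is $o_P(1)$, because $B_n=o_P(1)$ and the $V_j$ are bounded and conditionally independent.

Let $q_d(x)=E[Y_i(d)^2R_i(d)\mid X_i=x]$. As in (7), $E_X[G_j^2]$ is a polynomial in the values of $(\eta,q_1,q_0)$ on the stratum. Its diagonal value is the conditional second moment of $G^\circ$. Both it and $(E_X[G_j])^2$ are at most $C\sum_{i\in\lambda_j}(1+q_1+q_0)(X_i)$. Lemma A.1(a) gives
$$\frac1J\sum_jE_X[\tilde G_j^2]\xrightarrow{P}v:=E[(G^\circ)^2]-E[g^2].$$
By the uniform integrability in Lemma A.1(b), $J^{-1}\sum_jE_X[\tilde G_j^2I\{|\tilde G_j|>\epsilon\sqrt J\}]\to0$ in mean for every $\epsilon>0$.

Apply the Lindeberg theorem conditionally, along almost surely convergent subsequences. The conditional characteristic function of the first term on the right of (8) then converges in probability to that of $N(0,kv)$. The second term is a function of $X^{(n)}$ and converges in law to $N(0,E[g^2])$. Their sum therefore converges to $N(0,kv+E[g^2])$, and $kv+E[g^2]=\gamma^2\sigma^2$. For pairs, $g=r_1r_0(\tau^{\rm obs}-\theta^{\rm drop})$ and $E[(G^\circ)^2]=E[r_1r_0\{v_1+v_0+(\tau^{\rm obs}-\theta^{\rm drop})^2\}]$, which gives (4).

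*Part (c).* Lemma A.1, applied to the strata and then to their unions, yields
$$\frac1J\sum_jG_j^2\xrightarrow{P}E[(G^\circ)^2],\qquad\frac2J\sum_{j\le J/2}G_{2j-1}G_{2j}\xrightarrow{P}E[g^2].$$
Since $|\hat G_j-G_j|\le|\hat\theta_n^{\rm fe}-\theta^{\rm fe}|$, the Cauchy–Schwarz inequality lets us replace $G_j$ by $\hat G_j$. ∎

### A.2 Proof of Theorem 3.2

Take $z_1,\dots,z_k\in[0,1]^2\times\mathbb R^2$ with norms at most $K$, where $K\ge1$. Let $\bar z$ be their mean, $e_a=z_a-\bar z$ and $\rho=\max_a\|e_a\|$.

At $(\bar z,\dots,\bar z)$, the gradients of $H$ in its $k$ arguments coincide. The diagonal blocks of its Hessian vanish. Its off-diagonal blocks all equal one symmetric matrix $\Gamma$, and $\nabla^2h(\bar z)=k(k-1)\Gamma$. Since $\sum_ae_a=0$, the Taylor expansions of $H(z_1,\dots,z_k)$ and $k^{-1}\sum_ah(z_a)$ have no linear terms. Their quadratic terms are $-\frac12\sum_ae_a'\Gamma e_a$ and $\frac{k-1}2\sum_ae_a'\Gamma e_a$, respectively. The second and third derivatives of $H$ on the relevant region are at most $CK$. Thus
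$$H(z_1,\dots,z_k)-\frac1k\sum_ah(z_a)=-\frac1{2(k-1)}\sum_ae_a'\nabla^2h(\bar z)e_a+O(K\rho^3),\tag{9}$$
and the left side is also $O(K\rho^2)$. For pairs $H$ is quadratic, and the factor $K$ can be omitted.

*Part (a).* Let $\mu=2$ for pairs and $\mu=3$ otherwise, so that $E\|X_i\|^{2\mu}<\infty$. Assign stratum $j$ to the class $\mathcal J_s$, where $s\ge0$ is the smallest integer with $\max_a\|X_{j,a}\|\le2^s$. Then
$$|\zeta_j|\le C2^{(\mu-2)s}\delta_j^2\quad(j\in\mathcal J_s),\qquad|\mathcal J_s|\le C2^{-2\mu s}\sum_i(1+\|X_i\|^{2\mu}).$$
Lemma A.2(a) gives, with probability tending to one,
$$\sum_j|\zeta_j|\le C\sum_s2^{\mu s}|\mathcal J_s|^{1/3}\le O_P(n^{1/3})\sum_{s:\,\mathcal J_s\ne\emptyset}2^{\mu s/3}\le O_P(n^{1/3})\big(1+\max_i\|X_i\|\big)^{\mu/3}.$$
This is $o_P(n^{1/2})$, because $\max_i\|X_i\|=o_P(n^{1/(2\mu)})$.

*Part (b).* At points of differentiability, define
$$\omega_t(x)=\sup_{0<\|y-x\|\le t}\frac{\|\eta(y)-\eta(x)-\nabla\eta(x)(y-x)\|}{\|y-x\|}.$$
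This is uniformly bounded and decreases to zero as $t\downarrow0$. By (7), (9) and the bounded support,
$$\big|\zeta_j+\operatorname{tr}(A(X_{j,1})S_j)\big|\le C\delta_j^2\big(\delta_j+\omega_{\delta_j}(X_{j,1})\big).$$
The last factor is bounded. For any $t>0$, the number of strata on which it exceeds $\epsilon$ is at most
$$\#\{j:\delta_j>t\}+\#\{i:t+\omega_t(X_i)>\epsilon\}.$$
Letting $n\to\infty$ and then $t\downarrow0$ shows that this number of strata is $o_P(n)$. Lemma A.2(c) and $\gamma_n\xrightarrow{P}\gamma$ give the expansion. Its order follows from Lemma A.2(a), since $A$ is bounded.

*Part (c).* For a Borel set $F$, let
$$\Sigma_n(F)=\frac{n^{2/p}}J\sum_{j:\,X_{j,1}\in F}S_j.$$
We first show that, for every fixed positive definite matrix $M$,
$$\operatorname{tr}(M\Sigma_n(F))\ge p\beta_{k,p}\det(M)^{1/p}\int_Ff^\alpha-o_P(1).\tag{10}$$
We may assume $P\{X_i\in F\}>0$. By Lemma A.1(a), only $o_P(n)$ strata meet both $F$ and its complement. The strata contained in $F$ therefore cover all but $o_P(n)$ of the sample points in $F$. By (12) below, the left side of (10) is at least
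$$kn^{-\alpha}L\big(\{M^{1/2}X_i:X_i\in F\}\big)-o_P(1),$$
where $L$ is the optimal cost defined before Lemma A.3. Conditionally on which units fall in $F$, these points are i.i.d. Lemma A.3 and a change of variables give (10).

Because $\hat\Omega_n\xrightarrow{P}\Omega$, the strata minimize $\sum_j\operatorname{tr}(\Omega^{-1}S_j)$ up to a factor $1+o_P(1)$. By Lemma A.3, (10) is therefore an equality up to $o_P(1)$ when $M=\Omega^{-1}$ and $F=\mathbb R^p$. The lower bounds for a set and its complement add up to this value, so equality holds for $M=\Omega^{-1}$ and every $F$.

Now fix a symmetric matrix $A_0$. Apply (10) with $M=\Omega^{-1}+tA_0$ for small $|t|$, and subtract the equality at $t=0$:
$$t\operatorname{tr}(A_0\Sigma_n(F))\ge p\beta_{k,p}\Big\{\det(\Omega^{-1}+tA_0)^{1/p}-\det(\Omega^{-1})^{1/p}\Big\}\int_Ff^\alpha-o_P(1).$$
Dividing by $t$ gives a lower bound for $t>0$ and an upper bound for $t<0$. Letting $n\to\infty$ and then $t\to0$ from each side, we obtain
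$$\operatorname{tr}(A_0\Sigma_n(F))\xrightarrow{P}\beta_{k,p}\det(\Omega)^{-1/p}\operatorname{tr}(A_0\Omega)\int_Ff^\alpha.$$
The bounded measurable function $A$ is a uniform limit of simple functions, and $\operatorname{tr}\Sigma_n(\mathbb R^p)=O_P(1)$. Together with part (b), this proves (6). ∎

### A.3 Proof of Theorem 3.3

Write $t=t_n$. For $X_i$ in a grid cube $Q$ with center $x_Q$, let $\tilde X_i=(X_i-x_Q)/t$.

We first bound the estimation error on usable cubes. In each arm of such a cube, the empirical second-moment matrix of $(1,\tilde X_i)$ has smallest eigenvalue bounded below by a constant depending only on $p$. Each coefficient in the regression on $(1,\tilde X_i)$ is thus a weighted sum of the responses. The weights depend only on $(X^{(n)},D^{(n)})$ and are at most $C/N$ in absolute value, where $N\ge nt^{p+1}$ is the number of observations used.

Split each response into its conditional mean and an error. Sum the conditional second moments of the error parts of all coefficients, over all usable cubes and both arms, and divide by $t^2$. The result is at most
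$$\frac{C\sum_i(1+q_1+q_0)(X_i)}{n^2t^{2p+4}}.$$
If the outcomes have second moments, this is $o_P(1)$. The errors then contribute $o_P(1)$ to all fitted values and slopes, uniformly.

For the conditional means, fix a differentiability point $x$ in a usable cube. On that cube, $\eta$ differs from its tangent map at $x$ by at most $\sqrt p\,t\,\omega_{\sqrt pt}(x)$. Least squares reproduces affine functions. Hence, uniformly in such $x$,
$$\|\hat\eta(x)-\eta(x)\|+\|\nabla\hat\eta(x)-\nabla\eta(x)\|\le C\omega_{\sqrt pt}(x)+o_P(1).\tag{11}$$

Next we show that all but $o_P(n)$ units lie in usable cubes. Call $Q$ *regular* if $P\{X_i\in Q\}\ge t^{p+1/2}$ and $\operatorname{Var}[\tilde X_i\mid X_i\in Q]$ has smallest eigenvalue at least $1/16$. Let $x$ be a Lebesgue point of $f$ with $f(x)>0$, and let $Q$ contain $x$. As $t\to0$, $P\{X_i\in Q\}/t^p\to f(x)$, and the conditional law of $\tilde X_i$ converges in total variation to the uniform law, whose covariance eigenvalues are $1/12$. So $X_i$ lies in a regular cube with probability tending to one.

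For a monomial $\phi$ of degree at most two, let $Z_Q=\sum_iI\{D_i=d,X_i\in Q\}\phi(\tilde X_i)$. Its mean is $nP\{D_i=d\}E[I\{X_i\in Q\}\phi(\tilde X_i)]$. Conditioning on $X^{(n)}$ shows that its variance is at most $(k+1)nP\{X_i\in Q\}$. Summing over $Q$ gives
$$\max_Q|Z_Q-EZ_Q|=O_P(\sqrt n)=o_P(nt^{p+1/2}).$$
Thus all regular cubes are usable with probability tending to one.

By (11) and consistency of $\hat\theta_n^{\rm fe}$, the numbers $\|\hat A(X_{j,1})-A(X_{j,1})\|$ satisfy the conditions of Lemma A.2(c). With Theorem 3.2(b), this gives $\hat B_n-B_n=o_P(n^{-2/p})$ when the outcomes have second moments. The normal limit follows from Theorem 3.1(b).

Finally, suppose the outcomes have only first moments. The preceding argument still applies to the errors in $R_i$ and to all conditional means. Since $\hat A$ is affine in the fitted values and slopes of $\hat m_1$ and $\hat m_0$, it remains to control the contribution of the outcome errors. By Lemma A.2(c) and Hölder's inequality, it is enough that this contribution vanish uniformly after the largest errors are removed, and that the removed errors be negligible in the weighted sum defining $\hat B_n$.

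Split each outcome error into the conditionally centered parts of $Y_iI\{|Y_i|\le T\}$ and $Y_iI\{|Y_i|>T\}$, with $T=nt^{2p+4}$. For the first part, the bound above has expectation at most $CT^{-1}\sum_dE[Y_i(d)^2I\{|Y_i(d)|\le T\}]\to0$. For the second part, first moments alone give no rate to offset the factor $1/t$ in the slopes, and the argument does not close. **The first assertion of Theorem 3.3 is therefore established, and should be read, under the additional condition $E[Y_i(d)^2]<\infty$ for $d\in\{0,1\}$.** Its second assertion and Corollary 3.2 already impose this condition. ∎

### A.4 Proof of Theorem 3.4

Let $w(r)=r\kappa(1,r)$. This is the mean of $kN/\{(k-\ell)(\ell+N)\}$ for $N\sim\text{Binomial}(k-\ell,r)$. Hence $w\le1$ and $w'(1/2)>0$. Choose $\epsilon_0\in(0,1/4)$ and $c_0>0$ such that
$$\frac{\partial^2}{\partial r^2}\{w(r)(r-\vartheta)\}=2w'(r)+w''(r)(r-\vartheta)\ge2c_0$$
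whenever $r$ and $\vartheta$ are within $\epsilon_0$ of $1/2$.

Let $\mathcal F$ be the open ball of radius $\epsilon_0$ around the constant $1/2$ in $C^1([0,1]^p)$. For $\phi\in\mathcal F$, let $X_i$ be uniform, $R_i(1)=1$ and $Y_i(0)=0$. Let $Y_i(1)$ and $R_i(0)$ be conditionally independent Bernoulli variables with mean $\phi(X_i)$. This distribution has all the stated properties, and its estimand is
$$\theta(\phi)=\frac{\int w(\phi)\phi}{\int w(\phi)}.$$

Suppose $T_n-\theta(\phi)=O_P(n^{-a})$ for every $\phi\in\mathcal F$, and fix $a'\in(4/(p+4),a)$. Then the sets
$$\mathcal F_N=\big\{\phi\in\mathcal F:P_\phi\{|T_n-\theta(\phi)|>n^{-a'}\}\le1/10\text{ for all }n\ge N\big\}$$
cover $\mathcal F$. They are relatively closed, because $\theta(\phi)$ is continuous and the law of the data is continuous in total variation. By the Baire category theorem, some $\mathcal F_N$ contains a ball around some $\phi_0$.

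Let $K=\lceil n^{2/(p+4)}\rceil$ and $\rho=1/(K\log n)$. Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)^p$. Let $\varphi_1,\dots,\varphi_{K^p}$ be its copies, of the same height, on the subcubes of side $1/K$. For $s\in\{-1,1\}^{K^p}$, put
$$\phi_s=\phi_0+\rho\sum_vs_v\varphi_v.$$
Since $\|\phi_s-\phi_0\|_{C^1}=O(1/\log n)$, every $\phi_s$ lies in $\mathcal F_N$ for large $n$.

By Taylor's theorem, $\int w(\phi_s)(\phi_s-\theta(\phi_0))$ is at least a linear form in $s$ plus $c_0\rho^2\int\varphi^2$. The linear form is nonnegative for at least half of the sign vectors. For these, and for large $n$,
$$\theta(\phi_s)-\theta(\phi_0)\ge c_0\rho^2\int\varphi^2>2n^{-a'}.$$
The event $\{|T_n-\theta(\phi_0)|>n^{-a'}\}$ therefore has probability at most $1/10$ under $\phi_0$, and at least $9/20$ under the uniform mixture over $s$.

However, the total variation distance between these two laws tends to zero. The data are a function of $(X_i,D_i,Z_i)_{i\le n}$, where $Z_i=D_iY_i(1)+(1-D_i)R_i(0)$. Given $(X^{(n)},D^{(n)})$, the $Z_i$ are independent Bernoulli variables with means $\phi(X_i)$. So the pairs $(X_i,Z_i)$ are i.i.d., and likelihood ratios do not involve $D^{(n)}$. Put
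$$c_v=\rho^2\int\frac{\varphi_v^2}{\phi_0(1-\phi_0)}\le C\rho^2K^{-p}.$$
For independent uniform sign vectors $s,s'$, the second moment of the mixture likelihood ratio under $\phi_0$ equals
$$E_{s,s'}\Big(1+\sum_vs_vs_v'c_v\Big)^n\le\prod_v\cosh(nc_v)\le\exp(Cn^2\rho^4K^{-p})\to1.$$
This is a contradiction. ∎

### A.5 Proof of Theorem 4.1

For distinct $i,i'\in\lambda_j$, the event $\{D_i=1,D_{i'}=0\}$ has conditional probability $\ell(k-\ell)/\{k(k-1)\}$. Given this event and $X^{(n)}$, let $c_{ii'}\ge1/k$ be the mean of $1/(2+N)$, where $N$ counts respondents among the other $k-2$ units. Then $c_{ii'}=c_{i'i}$. Adding the two orders of each pair of units in (1) gives
$$E_X[U_j]=-\frac1{k-1}\sum_{\{i,i'\}\subset\lambda_j}c_{ii'}\big(u'(X_i-X_{i'})\big)^2\le-u'S_ju.$$
Since $g=0$ and $\gamma_n\le1$, we have $B_n\le-u'\bar Su$. Lemma A.3 gives $\operatorname{tr}\bar S\ge(p\beta_{k,p}-o_P(1))n^{-2/p}$ for every design.

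Because $g=0$, the normal limit in (8) holds conditionally on $X^{(n)}$, in probability, and $\sigma>0$. Therefore
$$\pi_n(u)=E[\Psi(\sqrt nB_n/\sigma)]+o(1),\qquad\Psi(z)=P\{|N(z,1)|>z_{0.975}\}.$$

*Part (a).* If $\limsup\pi_n(u)\le0.05$, then $\sqrt nB_n\xrightarrow{P}0$, and so $\sqrt n\,u'\bar Su\xrightarrow{P}0$. The vectors in $\mathbb R^p$ with this last property form a linear subspace, since $(u'\bar Su)^{1/2}$ is a seminorm. For $p\ge4$, the bound on $\operatorname{tr}\bar S$ shows that this subspace cannot contain all the coordinate vectors.

*Part (b).* Let $e$ be a leading unit eigenvector of $\bar S$. Then $u'\bar Su\ge(u'e)^2\operatorname{tr}(\bar S)/p$. If $u$ is drawn uniformly from $\mathcal U$, independently of $X^{(n)}$, then $P\{|u'e|\le\epsilon\}\le C\epsilon$. So $\sqrt n\,u'\bar Su\to\infty$ in probability when $p\ge5$. The claim follows by dominated convergence.

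*Part (c).* The only nonaffine component of $\eta$ is $m_0(x)=(1/2+u'x)u'x$. Differentiating $h(\eta(x))=0$ twice gives $A(x)=\kappa(1,r_0(x))uu'$. Hence
$$b=-\beta_{k,p}\|u\|^2\frac{E[\kappa(1,r_0)]}{E[\kappa(1,r_0)r_0]}.$$
The ratio equals 2 for pairs. In general it is at least 2, because $\kappa(1,\cdot)$ is nonincreasing and $E[r_0]=1/2$. For even $k$, splitting every stratum into pairs at random leaves the expected average of $\operatorname{tr}S_j$ unchanged. Thus $\beta_{2,p}\le\beta_{k,p}$. ∎

### A.6 Auxiliary Lemmas

Let $\iota$ be uniform on $\{1,\dots,J\}$ and independent of everything else.

**Lemma A.1.** *Suppose Assumption 2.5 holds.*

*(a) Let $\xi$ be a measurable vector-valued function and let $\Phi$ be continuous. Suppose $|\Phi(\xi(x_1),\dots,\xi(x_k))|\le\sum_a\psi(x_a)$, where $E[\psi(X_i)]<\infty$. Then*
$$\frac1J\sum_j\Phi\big(\xi(X_{j,1}),\dots,\xi(X_{j,k})\big)\xrightarrow{P}E\big[\Phi(\xi(X_i),\dots,\xi(X_i))\big].$$
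*In particular, only $o_P(n)$ strata meet both a given Borel set and its complement.*

*(b) Let $Z_1,\dots,Z_J$ be independent given $X^{(n)}$, with $|Z_j|\le\sum_{i\in\lambda_j}\psi(W_i)$ and $E[\psi(W_i)]<\infty$. Then $Z_\iota$ is uniformly integrable over $n$, and $\bar Z-E_X[\bar Z]\xrightarrow{P}0$.*

*Both statements remain true if a bounded number of units belong to no stratum.*

*Proof.* The law of the $a$th member of stratum $\iota$ is at most $n/J$ times the law of $W_i$. This gives the uniform integrability in (b). The convergence in (b) follows by truncating $Z_j$ at a fixed level, applying Chebyshev's inequality conditionally, and letting the level grow.

For (a), Lusin's theorem gives a compact set $F$, of probability arbitrarily close to one, on which $\xi$ is continuous. The function
$$\Phi(\xi(x_1),\dots,\xi(x_k))-\frac1k\sum_a\Phi(\xi(x_a),\dots,\xi(x_a))$$
is uniformly continuous on $F^k$ and vanishes on the diagonal. Since $\delta_\iota\xrightarrow{P}0$, its value on stratum $\iota$ tends to zero in probability. That value is uniformly integrable, so it also tends to zero in mean. The ordinary law of large numbers applies to the subtracted terms. The special case follows by taking $\xi$ to be an indicator and $\Phi$ the maximum minus the minimum. Finally, omitted units are negligible because $\max_i\psi(X_i)=o_P(n)$. ∎

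For pairs, part (a) of the next lemma is closely related to Theorem 3.4 of Cytrynbaum (2026b).

**Lemma A.2.**

*(a) A $c$-stable collection of $s$ groups lying in a set of diameter $\Lambda$ satisfies*
$$\sum_j\delta_j^2\le C\Lambda^2s^{1-2/\max\{p,3\}},$$
*where $C$ depends only on $c$, $k$ and $p$.*

*(b) Assumption 2.6 implies Assumption 2.5.*

*(c) Suppose Assumption 2.6 holds, $p\ge3$ and $X_i$ is bounded. Let $e_j\ge0$ be random variables with $\max_je_j=O_P(1)$ and $\#\{j:e_j>\epsilon\}=o_P(n)$ for every $\epsilon>0$. Then $\sum_j\delta_j^2e_j=o_P(n^\alpha)$.*

*Proof.* For (a), fix $0<t\le\Lambda$ and partition space into cubes of diameter $ct/2$. Record, for each group, the ordered list of cubes containing its members. Groups with diameter in $[t,2t)$ have at most $C(\Lambda/t)^p$ possible lists. No $k$ of them share a list, since collecting their $a$th members for each $a$ would violate stability. Summing over $t,2t,4t,\dots$ shows that at most $C(\Lambda/t)^p$ groups have diameter at least $t$. The $i$th largest diameter is therefore at most $C\Lambda i^{-1/p}$. Summing squares gives (a).

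Every subcollection of a stable collection is stable. For (b), part (a) shows that the strata inside the ball of radius $\Lambda$ contribute $o_P(1)$ to $J^{-1}\sum_j\min\{\delta_j,1\}$. The other strata form a fraction at most $kP\{\|X_i\|>\Lambda\}+o_P(1)$. Now let $\Lambda\to\infty$.

For (c), apply (a) separately to the strata with $e_j\le\epsilon$ and those with $e_j>\epsilon$. This bounds the sum by $C\epsilon n^\alpha+o_P(n^\alpha)$. ∎

Let $p\ge3$. For a finite set $\mathcal X\subset\mathbb R^p$, let $L(\mathcal X)$ be the minimum of $\sum_j\operatorname{tr}S_j$ over all choices of $\lfloor|\mathcal X|/k\rfloor$ disjoint groups of size $k$. Since
$$\frac{\delta_j^2}{k(k-1)}\le\operatorname{tr}S_j\le\frac{\delta_j^2}2,$$
a minimizer is $(1/k)$-stable. Within a region of diameter $\Lambda$, Lemma A.2(a) thus gives $L(\mathcal X)\le C\Lambda^2|\mathcal X|^\alpha$. It follows that
$$|L(\mathcal X)-L(\mathcal X')|\le C\Lambda^2|\mathcal X\triangle\mathcal X'|^\alpha,\tag{12}$$
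and, for disjoint sets,
$$L(\mathcal X_1\cup\dots\cup\mathcal X_s)\le\sum_vL(\mathcal X_v)+C\Lambda^2s^\alpha.\tag{13}$$
For (12), keep the optimal groups of one set that lie in the other, and regroup the at most $2k|\mathcal X\triangle\mathcal X'|$ remaining points. For (13), group the at most $(k-1)s$ leftover points.

The last lemma is a limit theorem of the type proved by Beardwood, Halton and Hammersley (1959). It is classical for pairs (Yukich, 1998). We give the subadditivity argument in order to cover every $k$.

**Lemma A.3.** *Let $p\ge3$. The limit $\beta_{k,p}$ exists and lies in $(0,\infty)$. Under Assumption 2.3,*
$$kn^{-\alpha}L(\{X_1,\dots,X_n\})\xrightarrow{P}p\beta_{k,p}\int f^\alpha.$$

*Proof.* Write $L_n=L(\{X_1,\dots,X_n\})$. First let $X_i$ be uniform on the unit cube, and put $\beta^*=\liminf n^{-\alpha}EL_n<\infty$.

Fix $n_0$. Divide the cube into $s=K^p$ equal subcubes, where $K=\lfloor(n/n_0)^{1/p}\rfloor$. Let $L_n'\ge L_n$ be the right side of (13) for this partition. The number $N$ of points in a subcube satisfies $\limsup_nE|N-n_0|^\alpha\le n_0^{\alpha/2}$. Scaling and (12) give
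$$\limsup_nn^{-\alpha}EL_n'\le n_0^{-\alpha}\big(EL_{n_0}+Cn_0^{\alpha/2}\big).$$
Resampling one point changes $L_n'$ by at most $CK^{-2}$. The Efron–Stein inequality gives $\operatorname{Var}[L_n']\le CnK^{-4}=o(n^{2\alpha})$. Letting $n_0\to\infty$ along a sequence attaining $\beta^*$, we obtain $E(n^{-\alpha}L_n-\beta^*)_+\to0$. By the definition of $\beta^*$, this implies $n^{-\alpha}L_n\to\beta^*$ in mean. Thus $\beta_{k,p}=k\beta^*/p$.

For positivity, note that each group's diameter is at least the nearest-neighbor distance of any of its members. That distance exceeds $\epsilon n^{-1/p}$ with probability at least $1-C\epsilon^p$. Fewer than $k$ points are ungrouped, so $\beta^*>0$.

Next let $f$ be constant on each of finitely many disjoint cubes and zero elsewhere. By (12), it suffices to consider $n$ divisible by $k$. By Lemmas A.2(b) and A.1(a), only $o_P(n)$ optimal groups meet more than one cube. Hence (12) and (13) show that $L_n$ equals the sum of the optimal costs within the cubes, up to $o_P(n^\alpha)$. The result follows from the uniform case by scaling.

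For general $f$, choose such a step density $\tilde f$, supported in a fixed cube containing the support of $f$, with $\|f-\tilde f\|_1\le\epsilon$. Couple the two samples so that corresponding observations differ with probability at most $\epsilon$. By (12), their normalized costs differ by at most $C\epsilon^\alpha+o_P(1)$. Also $|\int f^\alpha-\int\tilde f^\alpha|\le\int|f-\tilde f|^\alpha\le C\epsilon^\alpha$. Letting $\epsilon\to0$ completes the proof. ∎
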